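# Graph Label Selection Is NP-Hard to Approximate within 1.869

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph label selection asks for $k$ vertices of a graph such that every set of unlabeled vertices is well connected to the rest. John, Meierhans and Probst Gutenberg recently gave an $\tilde O(\log^{1.5} n)$-approximation that respects the budget $k$. We bound how far this factor can be lowered.

We prove that the problem is NP-hard to approximate within any constant factor below $e^2/(e^2-2e+2)=1.869\ldots$. This holds on unweighted regular graphs of bounded degree, even if the algorithm may use $(1+\delta)k$ labels. The degree bound and $\delta>0$ depend on the factor.

We also show that a polynomial-time algorithm with a constant factor below $1+2/\sqrt5=1.894\ldots$ would give a polynomial-time $2.62$-approximation for the Santa Claus problem with arbitrary additive valuations.

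## 1. Introduction

When labels are expensive, a learner has to decide which data points to annotate. Guillory and Bilmes (2009) studied this decision for data given as a similarity graph $G=(V,E,w)$. They score a labeled set $L$ by

$$\Psi(L):=\min_{\emptyset\ne C\subseteq V\setminus L}\frac{w(C,V\setminus C)}{|C|}.$$

A large score limits the number of prediction errors whenever the true labeling cuts little edge weight. The Graph Label Selection Problem (GLS) is to find a set attaining

$$\mathrm{OPT}_k:=\max_{|L|\le k}\Psi(L).$$

Cesa-Bianchi et al. (2010) gave guarantees on trees. Cohen-Addad, Lattanzi and Meierhans (2025) reached the value $\mathrm{OPT}_k$ on general graphs with $O(k\log n)$ labels. John, Meierhans and Probst Gutenberg (2026) kept the budget and lost a factor of $\tilde O(\log^{1.5}n)$ in the value.

On the negative side, Cohen-Addad et al. proved hardness for a constant factor. The largest factor we know of is $3/2$. It comes from independent set in cubic graphs, where $\Psi(L)\ge3$ if $V\setminus L$ is independent and $\Psi(L)\le2$ otherwise.

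There is a simple obstacle to a larger gap. By max-flow min-cut, $\Psi(L)\ge\tau$ says that all vertices can simultaneously send $\tau$ units of flow to $L$. An $\alpha$-approximation may overload every edge by a factor $\alpha$, in either direction. A violated constraint in a reduction can then pass its flow to nearby satisfied constraints. In this article we build gadgets that stop this leakage for every $\alpha<1+2/\sqrt5$.

**Theorem 1.1.** *For every constant $\alpha$ with*
$$1\le\alpha<\frac{e^2}{e^2-2e+2}=1.869\ldots$$
*there are constants $D$ and $\delta>0$ with the following property. Given a simple unweighted regular graph of degree at most $D$, a budget $k$ and a rational $\tau>0$, it is NP-hard to distinguish between*

- $\mathrm{OPT}_k\ge\tau$, *and*
- $\mathrm{OPT}_{\lfloor(1+\delta)k\rfloor}<\tau/\alpha$.

Since the graphs are regular, the theorem also covers the conductance objective of John et al. (2026, Appendix B), which replaces $|C|$ by the volume of $C$.

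Our second result concerns the Santa Claus problem. There, indivisible goods are divided among agents with arbitrary nonnegative additive valuations, so as to maximize the smallest value that any agent receives.

**Theorem 1.2.** *Suppose that GLS on simple unweighted regular graphs has a polynomial-time $\alpha$-approximation for some constant $\alpha<1+2/\sqrt5=1.894\ldots$. Then the Santa Claus problem has a polynomial-time approximation with factor $(3+\sqrt5)/2<2.62$.*

The best polynomial-time factor we know of for Santa Claus is $n^{\varepsilon}$, for any fixed $\varepsilon>0$ (Chakrabarty, Chuzhoy and Khanna, 2009). Theorem 1.2 is a reduction and does not assert NP-hardness. We do not give an algorithm matching either bound.

**Overview.** In Section 3 we show that edge weights and vertex importances can be simulated by unweighted regular graphs.

In Section 4 we reduce from a packing problem. The promise is that many bundles of items are disjoint. The task is to find equally many bundles and give each a private $\theta$ fraction of its weight. For $\theta\ge(\sqrt5-1)/2$, this task is solved by any GLS algorithm with a factor below

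$$\frac1{\theta^2+(1-\theta)^2}.$$

The main gadget is a *wire*, a path whose edge weights decay exponentially from both ends towards the middle. The decay is slow enough that one of any two consecutive vertices needs a label. It is fast enough that an unlabeled end cannot dispose of its own flow through the wire, even with the overload. Such an end therefore offers no way out for other flow. We connect wires in threes so that each item goes to one bundle. The golden ratio is the decay rate above which these connections work.

Section 5 takes $\theta$ close to $1-1/e$ and proves Theorem 1.1. Section 6 takes $\theta$ close to $(\sqrt5-1)/2$ and proves Theorem 1.2.

**Related Work.**

- *Source location:* The flow form of GLS is the simultaneous source location problem of Andreev et al. (2009). They solve it on trees, and on general undirected graphs with a polylogarithmic capacity violation. By Theorem 1.1, using the optimal number of sources with a violation of $1.869$ is NP-hard, even for uniform demands and capacities.
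- *Tree cut sparsifiers:* The algorithm of John et al. inherits its factor from a tree cut sparsifier. A recent preprint (arXiv:2612.47002) lowers that factor to $O(\log n\sqrt{\log\log n})$ with a randomized construction. Our bounds apply whether or not an algorithm uses trees.
- *Max-min allocation:* Santa Claus is NP-hard to approximate below $2$ (Bezáková and Dani, 2005). A recent preprint (arXiv:2612.30711) derives further barriers from Directed Steiner Tree. Our packing problem is a variant of the relaxed hypergraph matchings that Bamas, Garg and Rohwedder (2020) related to Santa Claus. Section 6 uses the idea of restricting to polynomially many configurations, which appears in Bamas et al. (2024).
- *Hardness tools:* Theorem 1.1 starts from the hardness of maximum coverage (Feige, 1998). Carrying a vertex cover constraint along a path is a classical device (Poljak, 1974). What we add to it is the choice of weights and the gadgets at the ends.

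## 2. Preliminaries

**Misc.** We write $\varphi=(1+\sqrt5)/2$ and

$$\Gamma(\theta):=\frac1{\theta^2+(1-\theta)^2}.$$

The function $\Gamma$ is continuous and decreasing on $[1/2,1]$. We have $1/2<1/\varphi<1-1/e$, and

$$\Gamma(1/\varphi)=1+\frac2{\sqrt5},\qquad \Gamma(1-1/e)=\frac{e^2}{e^2-2e+2}.$$

**Graphs and Cuts.** Graphs are simple and undirected. We write $w(\partial C)$ for the total weight of the edges leaving $C$, and $\deg(v)$ for the weighted degree of $v$. In an unweighted graph we write $|\partial C|$.

**Vertex Importance.** As in John et al. (2026), a graph $H$ may carry importances $f:V(H)\to\mathbb Q_{>0}$. We put $f(C)=\sum_{v\in C}f(v)$ and

$$\Psi^f_H(L):=\min_{\emptyset\ne C\subseteq V(H)\setminus L}\frac{w(\partial C)}{f(C)}.$$

A minimum over no sets is $+\infty$. We call the vertices of $L$ *labeled*.

**Flows.** Suppose that a flow respects the edge weights as capacities, and that every unlabeled vertex $v$ has net outflow $f(v)$. Summing over an unlabeled set $C$ gives $f(C)\le w(\partial C)$. Such a flow therefore certifies $\Psi^f_H(L)\ge1$.

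## 3. Reducing to Regular Graphs

We first remove weights and importances. Each vertex becomes a block that is too well connected to be worth splitting.

**Lemma 3.1.** *Let $H$ have positive even integer edge weights and positive integer importances $f$. Put $R=\max_v(\deg(v)+f(v))$ and $K=2R+1$. In time polynomial in $|V(H)|$ and $R$, one can build a simple unweighted $2R$-regular graph $G$ such that:*

1. *If $\Psi_H^f(L)\ge1$, then some $L'\subseteq V(G)$ has $|L'|=|L|$ and $\Psi_G(L')\ge1/K$.*
2. *From any $L'\subseteq V(G)$ one can compute in polynomial time a set $L\subseteq V(H)$ with $|L|\le|L'|$ and $\Psi^f_H(L)\ge K\,\Psi_G(L')$.*

*Proof.* For each $v$, create a block $Q_v$ of $Kf(v)$ vertices arranged in a circle, and join two of them if their cyclic distance is at most $R$. This graph is $2R$-regular and $2R$-connected (Harary, 1962), and so it is $2R$-edge-connected.

Delete a matching of $\deg(v)/2$ edges from $Q_v$, and call their $\deg(v)$ endpoints *ports*. For each edge $uv$ of $H$, add $w(u,v)$ edges between ports of $Q_u$ and ports of $Q_v$, using every port once. The resulting graph $G$ is simple and $2R$-regular.

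For $S\subseteq V(H)$, the union of the blocks of $S$ has $Kf(S)$ vertices and $w(\partial S)$ outgoing edges. This proves the second claim with $L=\{v:Q_v\cap L'\ne\emptyset\}$.

For the first claim, let $L'$ contain one vertex of $Q_v$ for each $v\in L$. We show that $g(C):=|\partial C|-|C|/K$ is nonnegative for every $C$ disjoint from $L'$.

Suppose that $C$ contains some but not all of $Q_v$. Then the number of cut edges inside $Q_v$ is at least

$$2R-\deg(v)/2\ge\deg(v)+f(v).$$

Removing $C\cap Q_v$ from $C$ uncuts these edges and cuts at most $\deg(v)$ new ones. So $|\partial C|$ drops by at least $f(v)$, while $|C|/K$ drops by at most $f(v)$. Thus $g$ does not increase.

After doing this for every split block, we are left with the union of the blocks of some $S\subseteq V(H)\setminus L$, possibly empty. There $g=w(\partial S)-f(S)\ge0$. ∎

## 4. Reducing from a Packing Problem

**Definition 4.1 (Bundle Packing).** An instance consists of items, bidders, and a positive integer target $\kappa$ that is at most the number of bidders. Bidder $j$ has a nonempty bundle $B_j$ of items and an integer weight $c_j(i)\in\{1,\dots,W\}$ for each $i\in B_j$. We write $I=\sum_j|B_j|$.

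A *$\theta$-packing* is a set of bidders together with pairwise disjoint sets $T_j\subseteq B_j$, one for each of these bidders, such that $c_j(T_j)\ge\theta\,c_j(B_j)$. Its *size* is its number of bidders.

In particular, a $1$-packing is a family of disjoint bundles.

**Constants.** Throughout this section, fix $\theta\in[1/\varphi,1)$ and $1\le\alpha<\Gamma(\theta)$. Note that $\theta/(1-\theta)\ge\varphi$. By continuity, there is a rational $r>\theta/(1-\theta)$ such that

$$\beta:=\Gamma\Big(\frac r{r+1}\Big)=1+\frac{2r}{r^2+1}>\alpha.$$

Put

$$p_0:=1-\frac{\beta-1}r=\frac{r^2-1}{r^2+1}.$$

Since $r>\varphi$, we have $p_0>1/3$ and

$$1+2p_0-\beta=\frac{2(r^2-r-1)}{r^2+1}>0.$$

Moreover,

$$\frac{1+p_0}{\beta+p_0}=\frac r{r+1}>\theta.$$

We can therefore fix a rational $p<p_0$ with

$$p\ge\frac13,\qquad 1+2p\ge\beta,\qquad\frac{1+p}{\beta+p}\ge\theta.\tag{1}$$

Let $m$ be the least positive integer with $Wr^{1-2m}\le p_0-p$. Then $m=O(1+\log W)$. Finally, put $\sigma_t=r^t-r^{-t}$. These numbers satisfy

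$$\sigma_0=0,\qquad\sigma_{t+1}\ge r\sigma_t,\qquad\sigma_{t-1}+\sigma_{t+1}=(r+1/r)\,\sigma_t.\tag{2}$$

We now define the two gadgets and the graph built from them.

**Definition 4.2 (Wire).** For integers $A,B\in\{1,\dots,W\}$, let

$$w_t=\frac{A\,\sigma_{2m-t}+B\,\sigma_t}{\sigma_{2m}}\qquad(0\le t\le2m).$$

A *wire* with end weights $A,B$ is a path $x_1,\dots,x_{2m}$. The edge $x_tx_{t+1}$ has weight $w_t$, and $f(x_t)=w_{t-1}+w_t$.

The *ends* $x_1$ and $x_{2m}$ are joined to the rest of the graph by *attachment edges* of total weight $w_0=A$ and $w_{2m}=B$, respectively. Thus every wire vertex has importance equal to its weighted degree.

**Definition 4.3 (Junction).** A *junction* consists of three *hub* vertices, each of importance $1/3$. Three ends of different wires, each of end weight $1$, are attached to it. Each of these ends is joined to each hub by an edge of weight $1/3$.

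Before building the graph, we discard items that lie in no bundle and replace every bidder by three copies. As $\theta>1/2$, no $\theta$-packing or $1$-packing contains two copies of one bidder. So such packings transfer between the two instances without changing size. Now every item $i$ lies in $q_i\ge3$ bundles.

**Definition 4.4 (Packing Graph).** We construct $H$ as follows.

- *Bidders:* Each bidder $j$ has a vertex $z_j$ of importance $c_j(B_j)$.
- *Items:* For each item $i$, take a tree whose $q_i$ leaves are the vertices $z_j$ with $i\in B_j$, and whose $q_i-2$ internal nodes have degree three. Replace each internal node by a junction, and each of the $2q_i-3$ edges by a wire. These junctions and wires form the *gadget of $i$*.
- *Attachments:* An end at a junction has end weight $1$. The end at $z_j$ has end weight $c_j(i)$ and is joined to $z_j$ by a single edge. We call this end $x_{ij}$.
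- *Budget:* $k=m\cdot\#\text{wires}+\#\text{bidders}-\kappa$.

We start by showing that disjoint bundles give a labeled set of value at least one.

**Lemma 4.5.** *If there is a $1$-packing of size $\kappa$, then some $L$ has $|L|=k$ and $\Psi_H^f(L)\ge1$.*

*Proof.* Call the bidders of the packing *winners*. Label $z_j$ for every bidder $j$ that is not a winner.

Root the tree of item $i$ at the winner whose bundle contains $i$, or at any leaf if there is no such winner. In each wire, label the end nearer to the root and every second vertex after it. This uses $m$ labels per wire and leaves the far end unlabeled. In total $|L|=k$.

Every junction now has one unlabeled end and two labeled ends. Every end attached to a winner is labeled, since a winner is the root for all of its items.

Let each unlabeled wire vertex and each winner saturate all its edges in the outward direction. No two of these vertices are adjacent, and each has importance equal to its degree. So each has the required net outflow.

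Every hub receives $1/3$ from the unlabeled end of its junction. Let it send $1/3$ to each of the two labeled ends. Its net outflow is then $1/3$, which is its importance. This flow certifies $\Psi^f_H(L)\ge1$. ∎

For the other direction, fix in Lemmas 4.6 to 4.10 a set $L$ with $\Psi^f_H(L)\ge1/\alpha$. Define the *excess* of a vertex set as

$$\operatorname{ex}(C):=f(C)-\beta\,w(\partial C).$$

Since $\beta>\alpha$ and importances are positive,

$$\operatorname{ex}(C)<0\quad\text{for every nonempty unlabeled set }C.\tag{3}$$

The *pressure* of an end $x$ is $f(x)-\beta\,w(x,x')$, where $x'$ is its neighbor on the wire. Suppose that $C$ consists of a set $Z$ of non-wire vertices and of some ends of different wires. Then

$$\operatorname{ex}(C)=f(Z)+(\text{total pressure of the ends in }C)-\beta\cdot(\text{weight of the attachment edges leaving }C).\tag{4}$$

**Lemma 4.6.** *Every wire contains at least $m$ labels, and at least $m+1$ if both of its ends are labeled. An end of end weight $A$ has pressure at least $pA$.*

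*Proof.* By (2), we have $w_{t-1}+w_{t+1}=(r+1/r)w_t$. Also $(\beta-1)(r+1/r)=2$. Hence, for $1\le t<2m$,

$$\operatorname{ex}(\{x_t,x_{t+1}\})=2w_t-(\beta-1)(w_{t-1}+w_{t+1})=0.$$

By (3), one of any two consecutive vertices is labeled. The wire splits into $m$ consecutive pairs, and it also splits into its two ends and $m-1$ consecutive pairs. This gives both counts.

By (2), we have $w_1\le A/r+Br^{1-2m}$. Using $\beta\le2$, $B\le W$ and $A\ge1$, the pressure of $x_1$ is

$$A-(\beta-1)w_1\ \ge\ p_0A-Wr^{1-2m}\ \ge\ p_0A-(p_0-p)\ \ge\ pA.$$

The other end is symmetric. ∎

**Lemma 4.7.** *Among the three hubs and the three ends of a junction, at least two vertices are labeled.*

*Proof.* Suppose that at most one of them is labeled.

If no hub is labeled, let $C$ consist of the three hubs and two unlabeled ends. The attachment edges leaving $C$ are those of the third end, of total weight $1$. By (4) and (1),

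$$\operatorname{ex}(C)\ge1+2p-\beta\ge0.$$

If a hub is labeled, let $C$ consist of the other two hubs and all three ends. The attachment edges leaving $C$ are those of the labeled hub, again of total weight $1$. So

$$\operatorname{ex}(C)\ge\tfrac23+3p-\beta=(1+2p-\beta)+\big(p-\tfrac13\big)\ge0.$$

Both cases contradict (3). ∎

We read off an assignment of items by setting

$$T_j:=\{i\in B_j: x_{ij}\in L\}.$$

The next lemma shows that every unlabeled bidder receives enough weight.

**Lemma 4.8.** *If $z_j\notin L$, then $c_j(T_j)\ge\theta\,c_j(B_j)$.*

*Proof.* Let $C$ consist of $z_j$ and the ends $x_{ij}$ with $i\in B_j\setminus T_j$. This set is unlabeled. By (3), (4) and Lemma 4.6,

$$0>\operatorname{ex}(C)\ge c_j(B_j)+p\big(c_j(B_j)-c_j(T_j)\big)-\beta\,c_j(T_j).$$

Hence $c_j(T_j)>\frac{1+p}{\beta+p}\,c_j(B_j)$, and the claim follows from (1). ∎

An item may be assigned more than once, but each additional assignment costs a label. Let $y_i$ be the number of labels in the gadget of $i$, minus $m(2q_i-3)$. By Lemma 4.6, $y_i\ge0$.

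**Lemma 4.9.** *Item $i$ lies in at most $1+y_i$ of the sets $T_j$.*

*Proof.* Write $y_i=y'+y''$, where $y''$ counts the labeled hubs of the gadget and $y'$ counts its wire labels beyond $m$ per wire.

By Lemma 4.6, the gadget has at most $(2q_i-3)+y'$ labeled ends. By Lemma 4.7, at least $2(q_i-2)-y''$ of them are attached to junctions. So at most $1+y'+y''$ are attached to bidders. ∎

**Lemma 4.10.** *If $|L|\le k+t$, then a $\theta$-packing of size at least $\kappa-t$ can be computed from $L$ in polynomial time.*

*Proof.* Let $J$ be the set of bidders with $z_j\notin L$. Counting labels gives

$$|L|=m\cdot\#\text{wires}+\sum_iy_i+\#\text{bidders}-|J|.$$

Therefore $|J|\ge\kappa-t+\sum_iy_i$.

Go through the items one at a time. If $i$ lies in $T_j$ for several bidders $j$ still in $J$, delete all but one of them from $J$. By Lemma 4.9, this deletes at most $y_i$ bidders.

At least $\kappa-t$ bidders remain. Their sets $T_j$ are disjoint, and they form a $\theta$-packing by Lemma 4.8. ∎

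We now combine the two directions with Section 3.

**Corollary 4.11 (Reduction of Bundle Packing to GLS).** *Fix $\theta\in[1/\varphi,1)$ and $1\le\alpha<\Gamma(\theta)$. From a bundle packing instance one can compute, in time polynomial in its size and in $W$, a simple unweighted regular graph $G$, a budget $k=O(I(1+\log W))$ and a rational $\tau>0$ such that:*

1. *If there is a $1$-packing of size $\kappa$, then $\mathrm{OPT}_k\ge\tau$.*
2. *For any $t\ge0$, from any $L'$ with $|L'|\le k+t$ and $\Psi_G(L')\ge\tau/\alpha$, one can compute a $\theta$-packing of size at least $\kappa-t$ in polynomial time.*

*The degree of $G$ is bounded in terms of $\alpha$, $\theta$, $W$ and $\max_j|B_j|$.*

*Proof.* After tripling, there are at most $3I$ bidders and $6I$ wires. So $k\le(6m+3)I$.

Write $r=r_1/r_2$ with positive integers $r_1,r_2$. For $0\le s\le2m$, the number $(r_1r_2)^{2m}\sigma_s$ is an integer. Multiply all weights and importances of $H$ by

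$$M=6(r_1r_2)^{2m}\sigma_{2m}\le6r_1^{4m}=(2W)^{O(1)}.$$

This leaves $\Psi^f_H$ unchanged and makes all weights and importances positive even integers. Every weighted degree and every importance is then $O(MW\max_j|B_j|)$.

Apply Lemma 3.1 and put $\tau=1/K$. The first claim follows from Lemma 4.5, and the second from Lemma 4.10. ∎

## 5. Encoding Maximum Coverage

We use the following form of Feige's theorem.

**Theorem 5.1 (Feige, 1998, Section 5).** *For every $\varepsilon>0$ there are constants $s,d$ for which the following problem is NP-hard. The input is a universe $U$ of size $\kappa s$ and a family of $s$-element subsets, with every element in at most $d$ sets. One must distinguish between the cases that*

- *some $\kappa$ sets partition $U$, and*
- *any collection of at most $\kappa$ sets covers at most $(1-1/e+\varepsilon)|U|$ elements.*

The bounds on size and frequency are properties of Feige's construction. It starts from regular 3SAT-5 formulas, its partitions have parts of equal size, and its numbers of provers and repetitions depend only on $\varepsilon$.

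*Proof of Theorem 1.1.* Since $\alpha<\Gamma(1-1/e)$, we can choose $\theta\in(1-1/e,1)$ with $\alpha<\Gamma(\theta)$. Then $\theta>1/\varphi$. Choose $\varepsilon>0$ with $1-1/e+\varepsilon<\theta$.

Take an instance of Theorem 5.1. We may assume that it has at least $\kappa$ sets. View its elements as items and its sets as bundles with unit weights, and apply Corollary 4.11.

Here $W=1$, all bundles have size $s$, and $I\le ds\kappa$. So the degree of $G$ is at most a constant $D$, and $k\le c\kappa$ for a constant $c$. Choose $\delta>0$ with

$$(1-\delta c)\,\theta>1-1/e+\varepsilon.$$

If $\kappa$ sets partition $U$, then they form a $1$-packing, and $\mathrm{OPT}_k\ge\tau$.

Conversely, suppose that $\mathrm{OPT}_{\lfloor(1+\delta)k\rfloor}\ge\tau/\alpha$. Then there is a $\theta$-packing of size at least $\kappa-\delta k\ge(1-\delta c)\kappa$. If it has more than $\kappa$ bidders, keep only $\kappa$ of them. We obtain at most $\kappa$ sets that cover at least

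$$(1-\delta c)\kappa\cdot\theta s>(1-1/e+\varepsilon)|U|$$

elements. Hence in the second case of Theorem 5.1 we have $\mathrm{OPT}_{\lfloor(1+\delta)k\rfloor}<\tau/\alpha$. ∎

## 6. Encoding Max-Min Allocation

Consider a Santa Claus instance with $N$ goods, in which agent $a$ has value $v_{ag}$ for good $g$. After scaling, the values are nonnegative integers. The *value* of an allocation is the least total value received by any agent.

We express this problem as bundle packing. Each agent chooses a list of slots, and each slot that the agent obtains has to be filled with a good.

**Lemma 6.1.** *Fix $\theta\in(1/\varphi,1)$. Given a Santa Claus instance and an integer $T\ge1$, one can build in polynomial time a bundle packing instance with polynomially bounded $W$ such that:*

1. *If some allocation has value at least $T$, then there is a $1$-packing of size $\kappa$.*
2. *From any $\theta$-packing of size at least $\kappa$, one can compute an allocation of value at least $T/\varphi^2$ in polynomial time.*

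*Proof.* As $\gamma$ decreases to $1-\theta$, the ratio $(\theta-\gamma)/(1-\gamma)$ tends to $2-1/\theta>2-\varphi=1/\varphi^2$. So we can fix a rational $\gamma\in(1-\theta,\theta)$ and an integer $\ell\ge4$ with

$$\frac{\theta-\gamma}{1-\gamma}\Big(1-\frac3\ell\Big)\ge\frac1{\varphi^2}.\tag{5}$$

Write $\gamma=\gamma_1/(\gamma_1+\gamma_2)$ with positive integers $\gamma_1,\gamma_2$.

**Levels.** Let $\Lambda$ be the set of the integers $\lceil(1+1/\ell)^t\rceil$, for $t=0,1,2,\dots$, that are at most $\ell N$. Its size is $h=O(\log 2N)$.

Round $\min\{\ell N,\lfloor v_{ag}\ell N/T\rfloor\}$ down to the nearest element of $\Lambda\cup\{0\}$, and call the result the *level* of $g$ for $a$. A good of level $\lambda$ is worth at least $\lambda T/(\ell N)$ to $a$.

A set of goods worth at least $T$ to $a$ has total at least $(\ell-1)N$ before the rounding to $\Lambda\cup\{0\}$. That rounding loses a factor of at most $1+1/\ell$. So the set has total level at least

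$$\frac{(\ell-1)N}{1+1/\ell}\ge(\ell-2)N.\tag{6}$$

**Patterns.** A *pattern* is a vector $b\in\mathbb Z_{\ge0}^\Lambda$ with $\sum_\lambda b_\lambda=(\ell-3)h$. There are at most $2^{\ell h}=(2N)^{O(1)}$ patterns. Put

$$n_\lambda(b)=\Big\lceil\frac{b_\lambda N}{h\lambda}\Big\rceil,\qquad V_b=\sum_\lambda\lambda\,n_\lambda(b).$$

Then $n_\lambda(b)\le\ell N$ and $(\ell-3)N\le V_b\le(h+1)\ell N$.

**The instance.** A *slot* is a triple $\xi=(a,\lambda,t)$, where $a$ is an agent, $\lambda\in\Lambda$ and $1\le t\le\ell N$. The items are the goods, the slots, a token $\hat a$ for each agent, and a token $\hat\xi$ for each slot. There are three kinds of bidders.

- *Pattern bidders:* For each agent $a$ and pattern $b$, the bundle contains $\hat a$ with weight $\gamma_1V_b$. It also contains each slot $(a,\lambda,t)$ with $t\le n_\lambda(b)$, with weight $\gamma_2\lambda$. The token thus carries a $\gamma$ fraction of the weight.
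- *Idle bidders:* For each slot $\xi$, the bundle is $\{\hat\xi,\xi\}$, with unit weights.
- *Filling bidders:* For each slot $\xi=(a,\lambda,t)$ and each good $g$ of level $\lambda$ for $a$, the bundle is $\{\hat\xi,g\}$, with unit weights.

The target $\kappa$ is the number of tokens.

**First claim.** Take an allocation of value at least $T$. Suppose that agent $a$ receives $n^*_\lambda$ goods of level $\lambda$. By (6),

$$\sum_\lambda\Big\lfloor\frac{h\lambda n^*_\lambda}N\Big\rfloor\ge(\ell-2)h-h.$$

So some pattern $b$ has $b_\lambda\le h\lambda n^*_\lambda/N$ for all $\lambda$. This pattern satisfies $n_\lambda(b)\le n^*_\lambda$.

Select the pattern bidder $(a,b)$. For the slots in its bundle, select filling bidders that use distinct goods allocated to $a$. For all other slots of $a$, select the idle bidders. Doing this for every agent gives $\kappa$ disjoint bundles.

**Second claim.** Every bundle contains exactly one token, and this token carries more than a $1-\theta$ fraction of its weight. So every bidder in a $\theta$-packing receives its token. A $\theta$-packing of size at least $\kappa$ therefore has exactly one bidder for each token. Since $\theta>1/2$, its idle and filling bidders receive their whole bundles.

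Let $(a,b)$ be the pattern bidder of agent $a$ in the packing. The slots it receives have weight at least $(\theta-\gamma)(\gamma_1+\gamma_2)V_b$. So their levels sum to at least

$$\frac{\theta-\gamma}{1-\gamma}\,V_b\ge\frac{\theta-\gamma}{1-\gamma}\,(\ell-3)N.$$

For each such slot $\xi$, the idle bidder of $\xi$ cannot be in the packing. Hence $\hat\xi$ is held by a filling bidder, and we give that bidder's good to $a$. No good is given out twice. By (5), agent $a$ receives value at least $T/\varphi^2$. ∎

*Proof of Theorem 1.2.* Since $\alpha<\Gamma(1/\varphi)$, we can choose a rational $\theta\in(1/\varphi,1)$ with $\alpha<\Gamma(\theta)$.

For an integer $T\ge1$, apply Lemma 6.1 and then Corollary 4.11. Run the $\alpha$-approximation on $(G,k)$ and decode its output. Call $T$ a *success* if the result is a $\theta$-packing of size at least $\kappa$, which we can check.

Every $T$ that is at most the optimal value is a success. Every success gives an allocation of value at least $T/\varphi^2$.

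Treat $0$ as a success and $1+\sum_{a,g}v_{ag}$ as a failure. Binary search finds a success $T$ such that $T+1$ is a failure. The optimal value is then at most $T$. So the allocation found for $T$ is within a factor $\varphi^2=(3+\sqrt5)/2$ of optimal. ∎

## 7. Conclusion

Unless P = NP, the approximation factor for graph label selection cannot be lowered to $1.869$, even on unweighted regular graphs of bounded degree. Lowering it to $1.894$ in polynomial time would give a constant-factor algorithm for the general Santa Claus problem.

We have not shown that either constant is tight. By Corollary 4.11, they would merge into one NP-hardness bound if it were NP-hard, for every $\theta>1/\varphi$ and polynomially bounded weights, to find a $\theta$-packing as large as a promised $1$-packing. Going past $1+2/\sqrt5$ would need a different junction, and going past $2$ would also need a different wire.

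## Impact Statement

This work concerns worst-case computational complexity. It makes no claim about how well label selection methods perform on real data.
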